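\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\VIEW}{\textsc{view}}
\newcommand{\Gam}{\mathrm{Gam}}
\newcommand{\optlp}{\mathrm{OPT}_{\mathrm{LP}}}

\title{A Simpler Proof for Private Aggregation on Trust Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghazi, Kumar, Manurangsi, and Wang showed that users who trust only their
neighbors in a graph can sum inputs from $\{0,\dots,\Delta\}$ under
$\eps$-differential privacy with mean-squared error at most $2\Delta^2/\eps^2$
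times the fractional domination number. We give a simpler proof with the same
constant. No input is secret-shared, and privacy follows from one change of
variables and one inequality for the gamma density. The same argument, unchanged,
handles compromised neighbors. We also replace the randomized rounding in their
bi-criteria tightness theorem by a short greedy argument.
\end{abstract}

\section{Introduction}

The accuracy attainable under \emph{differential privacy}
(DP)~\cite{DMNS06,DKM06} depends on who may see the raw data. Suppose that $n$
users want the sum of their inputs, each between $0$ and $\Delta$. In the
\emph{central} model, a curator adds Laplace noise once, and the mean-squared
error (MSE) is $2\Delta^2/\eps^2$. In the \emph{local} model~\cite{KLN11}, every
user adds such noise, and the MSE is $n$ times larger.

\paragraph{Trust Graph DP Models.}
Ghazi, Kumar, Manurangsi, and Wang~\cite{GKMW25} introduced a family of models
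between these extremes. In \emph{Trust Graph DP} (TGDP), the users are the
vertices of a graph, and each must be protected against the coalition of all its
non-neighbors. In \emph{Robust Trust Graph DP} (RTGDP), a bounded number of
neighbors may join that coalition. Their main theorem~\cite[Theorem~4]{GKMW25}
gives a TGDP protocol with MSE at most $2\Delta^2\cdot\optlp/\eps^2$, where
$\optlp$ is the value of the dominating set linear program (LP).

\paragraph{Our Results.}
We give a short, self-contained proof of this theorem for every graph and every
$\eps>0$, with pure DP and the same constant (Theorem~\ref{thm:main}). The robust
extension~\cite[Theorem~9]{GKMW25} requires no further analysis
(Theorem~\ref{thm:robust}). Like the original, the protocol has two rounds and
sends private messages only along edges. It sends half as many of them, and it
accepts real inputs without rounding.

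As a separate simplification, we prove the bi-criteria
bound~\cite[Theorem~11]{GKMW25} deterministically and without LP duality, gaining
a factor of two (Theorem~\ref{thm:bicriteria}).

\subsection{Technical Overview}

We keep the idea of Ghazi et al.\ that user $u$ should contribute noise in
proportion to its LP weight $y_u$. In their protocol, the input $x_v$ is split
into shares, and so it enters the broadcast of every neighbor of $v$. Their
analysis then makes three successive post-processing reductions: from the
adversary's view to a vector of noisy shares, from that vector to its sum, and
from that sum to the discrete Laplace mechanism. The first two are redone in the
robust model, where the adversary holds some of the shares. Two changes let us
avoid this chain.

\medskip\noindent\emph{(i) Moving the Noise:}
We put one uniform mask on each edge, and every input stays with its owner. Thus
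$x_v$ occurs in exactly one message, whichever neighbors are compromised. A
uniform mask remains uniform when noise is added to it. Renaming the masks around
$v$ therefore moves the noise of all its honest neighbors into that one message.
We never need the joint law of a set of shares, or a simulator for them.

\medskip\noindent\emph{(ii) Shifting in One Direction:}
The noise collected at $v$ is a difference $A-B$ of gamma variables with density
proportional to $s^{k-1}e^{-s/b}$. The LP constraint says $k\ge1$, which makes
$s^{k-1}$ nondecreasing. A right shift by $d$ then multiplies the density by at
most $e^{d/b}$, and any change in $x_v$ is a right shift of either $A$ or $B$.
So there is no need to find a Laplace variable inside the noise.

\subsection{Related Work}

The only earlier proof of Theorem~\ref{thm:main} that we know is the one
in~\cite{GKMW25}. Like that proof, ours uses modular masking and infinitely
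divisible noise, and neither tool is new. The closest earlier protocol is the
smart metering scheme of \'Acs and Castelluccia~\cite{AC12}, where each user adds
pairwise cancelling keys and a difference of gamma variables to its reading.
Their keys are pseudorandom, and all their users add identically distributed
noise. The protocol below is essentially theirs, with uniform keys on the trust
edges and with the LP weights of~\cite{GKMW25} as gamma shapes. Our contribution
is the short proof that this combination permits.

Cancelling masks on the edges of a graph go back to Chaum~\cite{Cha88}. Gupta,
Katz, and Chopra~\cite{GKC19} use them with real values on a circle. Both works
show that a connected set of honest users reveals only its sum; step (i) is a
direct proof of this for a star. Sabater, Bellet, and Ramon~\cite{SBR20} combine
Gaussian edge masks with independent noise to obtain approximate DP. Step (ii) is
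a one-sided form of the usual calculation for the Laplace
mechanism~\cite{DMNS06}. Distributed noise generation originates in~\cite{DKM06};
see~\cite{BBGN20,HM25} for negative binomial and other infinitely divisible noise.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:tgdp} proves the main
theorem, Section~\ref{sec:robust} treats the robust model, and
Section~\ref{sec:conc} concludes. Appendix~\ref{app:discrete} shows that the same
proof works with messages from a finite set.

\section{Preliminaries}\label{sec:prelim}

The users form a simple undirected graph $G=(V,E)$ on $n$ vertices. We write
$N(v)$ for the set of neighbors of $v$, and put $N[v]=N(v)\cup\{v\}$ and
$y(H)=\sum_{u\in H}y_u$. User $u$ holds an input $x_u$, and
$\bx=(x_u)_{u\in V}$. Users follow the protocol, and may broadcast or send
private messages.

\subsection{Differential Privacy Definitions and Tools}

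For $W\subseteq V$, the \emph{view} $\VIEW^W(\bx)$ lists the inputs of the users
in $W$ and every message that they send or receive, labeled by sender and
recipient.

\begin{definition}
Let $v\in H\subseteq V$. A protocol is \emph{$\eps$-DP for $v$ outside $H$} if,
whenever $\bx$ and $\bx'$ differ only at $v$, every measurable set $S$ satisfies
\[
\Pr[\VIEW^{V\setminus H}(\bx)\in S]\le e^\eps\Pr[\VIEW^{V\setminus H}(\bx')\in S].
\]
\end{definition}

The \emph{gamma distribution} $\Gam(k,b)$, with shape $k>0$ and scale $b>0$, has
density $f(s)\propto s^{k-1}e^{-s/b}$ for $s>0$ and $f(s)=0$ for $s\le0$. We let
$\Gam(0,b)$ be the point mass at $0$. We use two textbook facts: the variance is
$kb^2$, and shapes add when independent variables of the same scale are summed.
If $k\ge1$, then $e^{s/b}f(s)$ is nondecreasing on $\R$; that is,
\begin{equation}\label{eq:shift}
f(s-d)\le e^{d/b}f(s)\qquad\text{for all } s\in\R,\ d\ge0.
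\end{equation}

\section{Trust Graph Differential Privacy}\label{sec:tgdp}

\begin{definition}[Trust Graph DP; \cite{GKMW25}]
A protocol is \emph{$(\eps,G)$-TGDP} if, for every $v\in V$, it is $\eps$-DP for
$v$ outside $N[v]$.
\end{definition}

\paragraph{Aggregation.}
The inputs lie in $\{0,\dots,\Delta\}$, and the protocol outputs an estimate
$\ta$ of $a=\sum_u x_u$. Its MSE is the maximum of $\E[(\ta-a)^2]$ over all
inputs.

\subsection{Algorithm via Linear Programming}

Let $\optlp$ be the value of the dominating set LP:
\begin{equation}\label{eq:lp}
\min\ y(V)\qquad\text{s.t.}\quad y(N[v])\ge1\quad\forall v\in V;
\qquad y\in[0,1]^V.
\end{equation}

\begin{theorem}[{\cite[Theorem~4]{GKMW25}}]\label{thm:main}
For every graph $G$ and every $\eps>0$, aggregation has an $(\eps,G)$-TGDP
protocol whose MSE is at most $2\Delta^2\cdot\optlp/\eps^2$.
\end{theorem}

\begin{proof}
Let $y$ be optimal for \eqref{eq:lp}, and set $b=\Delta/\eps$ and $q=2n\Delta$.
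Messages are real numbers modulo $q$, and $\|s\|$ denotes the distance from $s$
to the nearest multiple of $q$. All random draws below are independent.
\begin{itemize}
\item On each edge $\{u,w\}$, one endpoint draws a uniform mask
$r_{uw}=-r_{wu}\in\R/q\Z$ and sends it to the other.
\item Each user $u$ draws $A_u,B_u\sim\Gam(y_u,b)$, sets $z_u=A_u-B_u$, and
broadcasts
\[
a_u=x_u+z_u+\sum_{w\in N(u)}r_{uw}\pmod q.
\]
\item The output is $\ta=\|\sum_u a_u\|$.
\end{itemize}

\paragraph{Privacy Analysis.}
We prove the following statement, which applies to $H=N[v]$ by \eqref{eq:lp}:
\begin{equation}\label{eq:claim}
\text{if $v\in H\subseteq N[v]$ and $y(H)\ge1$, the protocol is $\eps$-DP for $v$
outside $H$.}
\end{equation}
Fix all inputs except $x_v$. The sums $A=\sum_{u\in H}A_u$ and
$B=\sum_{u\in H}B_u$ have law $\Gam(y(H),b)$, so their density $f$ satisfies
\eqref{eq:shift}.

Put $r'_{uv}=-r'_{vu}=r_{uv}+z_u$ for $u\in H\setminus\{v\}$, and $r'=r$ on all
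other edges. Given all the gamma variables, $r'$ is a translate of $r$ and hence
uniform. So $r'$ is independent of them. In terms of $r'$, the broadcasts are
\[
a_u=x_u+\sum_{w\in N(u)}r'_{uw}+
\begin{cases}
A-B&\text{if }u=v,\\
0&\text{if }u\in H\setminus\{v\},\\
z_u&\text{if }u\notin H,
\end{cases}
\]
and $r'=r$ on every edge with an endpoint outside $H$. Therefore the view of
$V\setminus H$ is a fixed function of $x_v+A-B$ and of $(r',(z_u)_{u\notin H})$,
and the latter is independent of $(A,B)$. The probability that the view lies in a
given set $S$ is thus $\E[p(x_v+A-B)]$, for some $p\colon\R\to[0,1]$ that does
not depend on $x_v$.

If $x_v=x'_v+d$ with $0\le d\le\Delta$, then \eqref{eq:shift} gives
\[
\E[p(x_v+A-B)]=\iint p(x'_v+s-s')\,f(s-d)\,f(s')\,\mathrm{d}s\,\mathrm{d}s'
\le e^\eps\,\E[p(x'_v+A-B)].
\]
If $x_v=x'_v-d$, the same line holds with $f(s)f(s'-d)$ in the integral. This
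proves \eqref{eq:claim}.

\paragraph{Utility Analysis.}
The masks cancel, so $\ta=\|a+Z\|$ with $Z=\sum_u z_u$. Also $a=\|a\|$, because
$0\le a\le q/2$. The triangle inequality gives $|\ta-a|\le|Z|$, so the MSE is at
most $\E[Z^2]=2b^2y(V)=2\Delta^2\cdot\optlp/\eps^2$.
\end{proof}

Both \eqref{eq:claim} and the error bound $2b^2y(V)$ hold for any $y\ge0$ and any
real inputs in $[0,\Delta]$, since their proofs used nothing else. In particular,
a feasible but suboptimal LP solution may be used.

The choice of output also repairs a small slip in the arXiv version
of~\cite{GKMW25}, which returns the representative of $\sum_u a_u$ in
$(-q/2,q/2]$. If all inputs equal $\Delta$ and $Z=1$, that rule errs by $q-1$,
whereas the analysis there needs an error of at most $|Z|$. Returning
$\|\sum_u a_u\|$ fixes their protocol as well.

\section{Robust Trust Graph Differential Privacy}\label{sec:robust}

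Let $\bt\in\Z_{\ge0}^V$, where $t_v$ bounds the number of compromised neighbors
of $v$. The possible honest parts of $N[v]$ form the family
\[
\mathcal{H}^{\bt}_v=\{N[v]\setminus T: T\subseteq N(v),\ |T|\le t_v\}.
\]

\begin{definition}[Robust Trust Graph DP; \cite{GKMW25}]
A protocol is \emph{$(\eps,G,\bt)$-RTGDP} if, for every $v\in V$ and
$H\in\mathcal{H}^{\bt}_v$, it is $\eps$-DP for $v$ outside $H$.
\end{definition}

\subsection{Integer Aggregation Protocol}

Let $\optlp^{\bt}$ be the value of the robust LP:
\begin{equation}\label{eq:rlp}
\min\ y(V)\qquad\text{s.t.}\quad y(H)\ge1\quad
\forall v\in V,\ H\in\mathcal{H}^{\bt}_v;\qquad y\in[0,1]^V.
\end{equation}

\begin{theorem}[{\cite[Theorem~9]{GKMW25}}]\label{thm:robust}
For all $G$, $\bt$, and $\eps>0$, aggregation has an $(\eps,G,\bt)$-RTGDP
protocol whose MSE is at most $2\Delta^2\cdot\optlp^{\bt}/\eps^2$.
\end{theorem}

\begin{proof}
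Run the protocol above with an optimal $y$ for \eqref{eq:rlp}. Then
\eqref{eq:claim} applies to every $H\in\mathcal{H}^{\bt}_v$, and the MSE is at
most $2b^2y(V)$.
\end{proof}

\subsection{Bi-criteria Tightness via a Greedy Algorithm}

This subsection is independent of the proofs above. Let $\rho^{\bt}$ be the
largest size of a set $U\subseteq V$ for which one can choose pairwise disjoint
sets $H_v\in\mathcal{H}^{\bt}_v$, $v\in U$. Ghazi et al.\ show by reduction to
the local model that, for $\eps=O(1)$, every $(\eps,G,\bt)$-RTGDP protocol has
MSE $\Omega(\Delta^2\rho^{\bt})$~\cite[Theorem~10]{GKMW25}. To compare the two
bounds, they round the dual of \eqref{eq:rlp} at random and obtain the next
statement with $\alpha/8$ in place of $\alpha/4$. We instead scan the vertices by
degree, an order borrowed from the greedy packing algorithm of~\cite{HKT00},
which \cite{GKMW25} use in the non-robust case.

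\begin{theorem}\label{thm:bicriteria}
Let $\alpha\in(0,1)$, $k_v=\lceil\alpha\deg(v)\rceil$, and $t'_v=t_v+k_v$. Then
$\rho^{\bt'}\ge\frac{\alpha}{4}\cdot\optlp^{\bt}$.
\end{theorem}

\begin{proof}
Initially no vertex is claimed. Scan the vertices in nondecreasing order of
degree, and \emph{select} $v$ if at most $t'_v$ of its neighbors have been
claimed. When $v$ is selected, it \emph{claims} the set $C_v$ of all unclaimed
vertices of $N[v]$. Let $U$ be the set of selected vertices. The sets $C_v$,
$v\in U$, are disjoint.

\paragraph{An LP Solution.}
Give weight $1$ to the vertices of $U$, weight $1/(k_w+1)$ to those of
$C_w\setminus U$ for each $w\in U$, and weight $0$ to the rest. A vertex $v\in U$
meets its constraints in \eqref{eq:rlp} by its own weight. A vertex $v\notin U$
has at least $t_v+k_v+1$ neighbors claimed by earlier vertices, each of weight at
least $1/(k_v+1)$. Deleting any $t_v$ of them leaves weight at least $1$. So the
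weights are feasible. Since $|C_w|\le\deg(w)+1\le(k_w+1)/\alpha$, we get
$\optlp^{\bt}\le(1+1/\alpha)|U|\le2|U|/\alpha$.

\paragraph{A Packing.}
For $v\in U$, the selection rule gives
$H_v:=C_v\cup\{v\}\in\mathcal{H}^{\bt'}_v$. For $v\ne w$, the sets $H_v$ and
$H_w$ meet only if one of $v,w$ claimed the other. Each $v\in U$ was claimed
exactly once, by itself or by an earlier vertex. Color $U$ with two colors in
scanning order, so that a vertex claimed by an earlier one gets the opposite
color. Within a color class the sets $H_v$ are disjoint, and hence
$\rho^{\bt'}\ge|U|/2\ge\frac{\alpha}{4}\cdot\optlp^{\bt}$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conc}

Both LP upper bounds of~\cite{GKMW25} follow from \eqref{eq:claim}: with masks on
the edges, a user is protected as if it had added all the noise of its honest
neighbors itself. We have not addressed the question raised there of closing the
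gap between these bounds and the packing lower bounds.

\begin{thebibliography}{GKMW25}

\bibitem[\'AC12]{AC12}
Gergely \'Acs and Claude Castelluccia.
\newblock DREAM: DiffeRentially privatE smArt Metering.
\newblock Technical report, arXiv:1201.2531, 2012. Conference version in
{\em Information Hiding}, 2011.

\bibitem[BBGN20]{BBGN20}
Borja Balle, James Bell, Adri\`a Gasc\'on, and Kobbi Nissim.
\newblock Private summation in the multi-message shuffle model.
\newblock In {\em CCS}, pages 657--676, 2020.

\bibitem[Cha88]{Cha88}
David Chaum.
\newblock The dining cryptographers problem: Unconditional sender and recipient
untraceability.
\newblock {\em Journal of Cryptology}, 1(1):65--75, 1988.

\bibitem[DKM$^+$06]{DKM06}
Cynthia Dwork, Krishnaram Kenthapadi, Frank McSherry, Ilya Mironov, and Moni Naor.
\newblock Our data, ourselves: Privacy via distributed noise generation.
\newblock In {\em EUROCRYPT}, pages 486--503, 2006.

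\bibitem[DMNS06]{DMNS06}
Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith.
\newblock Calibrating noise to sensitivity in private data analysis.
\newblock In {\em TCC}, pages 265--284, 2006.

\bibitem[GKC19]{GKC19}
Nirupam Gupta, Jonathan Katz, and Nikhil Chopra.
\newblock Statistical privacy in distributed average consensus on bounded real
inputs.
\newblock arXiv:1903.09315, 2019.

\bibitem[GKMW25]{GKMW25}
Badih Ghazi, Ravi Kumar, Pasin Manurangsi, and Serena Wang.
\newblock Differential privacy on trust graphs.
\newblock In {\em ITCS}, pages 53:1--53:23, 2025. Theorem numbers refer to
arXiv:2410.12045 (October 2024).

\bibitem[HKT00]{HKT00}
Magn\'us M. Halld\'orsson, Jan Kratochv\'{\i}l, and Jan Arne Telle.
\newblock Independent sets with domination constraints.
\newblock {\em Discrete Applied Mathematics}, 99(1--3):39--54, 2000.

\bibitem[HM25]{HM25}
Charlie Harrison and Pasin Manurangsi.
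\newblock Infinitely divisible noise for differential privacy: Nearly optimal
error in the high $\eps$ regime.
\newblock arXiv:2504.05202, 2025.

\bibitem[KLN$^+$11]{KLN11}
Shiva Prasad Kasiviswanathan, Homin K. Lee, Kobbi Nissim, Sofya Raskhodnikova,
and Adam Smith.
\newblock What can we learn privately?
\newblock {\em SIAM Journal on Computing}, 40(3):793--826, 2011.

\bibitem[SBR20]{SBR20}
C\'esar Sabater, Aur\'elien Bellet, and Jan Ramon.
\newblock An accurate, scalable and verifiable protocol for federated
differentially private averaging.
\newblock arXiv:2006.07218, 2020.

\end{thebibliography}

\appendix

\section{Messages from a Finite Set}\label{app:discrete}

Theorems~\ref{thm:main} and~\ref{thm:robust} do not restrict the messages, but
the protocol of~\cite{GKMW25} has the additional feature that they lie in $\Z_q$.
To retain it for integer inputs, draw the masks from $\Z_q$ and replace
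$\Gam(k,b)$ by the negative binomial law used in~\cite{BBGN20,GKMW25}. With
$\theta=e^{-1/b}$, its mass function is zero on negative integers and
\[
f(s)=(1-\theta)^k\,\theta^s\prod_{j=1}^{s}\Bigl(1+\frac{k-1}{j}\Bigr)
\qquad\text{for } s=0,1,2,\dots.
\]
The three properties that we used still hold. Shapes add, because the generating
function is $\sum_s f(s)\xi^s=\bigl((1-\theta)/(1-\theta\xi)\bigr)^k$. The
variance is $k\theta/(1-\theta)^2=k/\bigl(2\sinh\frac{1}{2b}\bigr)^2\le kb^2$.
For $k\ge1$, every factor in the product is at least $1$, which gives
\eqref{eq:shift} for integers $s$ and $d\ge0$. The proof of
Theorem~\ref{thm:main} now applies with sums in place of integrals and with
$\E[Z^2]\le2b^2y(V)$. Each message has $\lceil\log_2(2n\Delta)\rceil$ bits.

\end{document}
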